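\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage[utf8]{inputenc}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bn}{\mathbf{n}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bmm}{\mathbf{m}}
\DeclareMathOperator{\vol}{vol}

\begin{document}

\title{Asymptotic Zero-Error Capacity of Crystal-Free Radios\\ with Both Jitter and Clock Drift}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the channel of Shaviv, \"Ozg\"ur, and Arbabian, in which $k$ pulses are sent in a frame of $M$ bins under timing jitter of ratio $\xi>1$ and clock drift of ratio $\gamma\in[1,\infty]$. With both imperfections present, the zero-error capacity was known only for $k=2$ and $\gamma=\infty$. For every $k\ge2$ we determine it, for all $M$, $\xi$, and $\gamma$, to within a number of bits that depends only on $k$. The error tends to zero, uniformly in $\xi$ and $\gamma$, as the frame size moves away from an explicit transition window. In particular, for fixed $k$, $\xi$, and $\gamma<\infty$, drift costs $\log(1+k\ln\gamma/\ln\xi)$ bits per frame as $M\to\infty$, and the known two-pulse code is asymptotically suboptimal. We also show that when $M/k$ is bounded, the cost of drift is bounded independently of $k$, $\xi$, and $\gamma$.
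\end{abstract}

\section{Introduction}

A radio that fits on a single chip, such as the one in \cite{tabesh}, has no room for a crystal and must take its timing from an inaccurate on-chip oscillator. This matters most when the message is carried by the times between pulses, as in pulse-position modulation (PPM). Slow variations of the oscillator, called \emph{clock drift}, scale all the intervals in a frame by one unknown factor. Fast variations, called \emph{timing jitter}, scale each interval by a factor of its own.

Each imperfection is well understood in isolation. Yeung, Cai, Ho, and Wagner \cite{yeung} found optimal zero-error codes for jitter. Shaviv, \"Ozg\"ur, and Arbabian \cite{soa}, whose work is the closest to ours, introduced the combined model and found optimal codes for drift. Kova\v{c}evi\'c \cite{kovacevic} later computed the asymptotic density of those codes, which is $1/\zeta(k)$ for $k$ pulses and unbounded drift. Related codes for channels with unknown gain and offset appear in \cite{pearson}.

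Much less is known when the two act together. To our knowledge, the only results are for two pulses: an optimal code for unbounded drift \cite[Theorem~4]{soa}, and a code without a matching converse for bounded drift \cite[Theorem~5]{soa}. The general case is left open in \cite{soa}. The converses there map an arbitrary code into a greedy one, in the manner of Shannon \cite{shannon}, and use an underlying one-dimensional order. The general case is instead a $k$-dimensional packing problem with arithmetic restrictions on the centers. In fixed dimension such problems admit approximation algorithms \cite{hm}, but these give no expression for the capacity.

In this paper we find such expressions for every $k\ge2$. They are governed by the quantity
\[
W=\ln M+\tfrac{k-1}{k}\ln\min\{\ln\xi,1\}+\tfrac1k\ln\min\{\ln(\gamma\xi),1\},
\]
where $M$ is the frame size, $\xi>1$ is the jitter ratio, and $\gamma$ is the drift ratio. For $W\le0$, the capacity is within $O(e^{kW})$ bits of that of a jitter-free channel with drift ratio $\gamma\xi$ (Theorem~\ref{thm:short}). For $W\ge1+\ln\xi$, our main result gives a formula that is accurate to $O(\sqrt{(1+\ln\xi)/W})$ bits (Theorem~\ref{thm:long}). In the window between these ranges we find the capacity to within $O(1)$ bits (Theorem~\ref{thm:mid}). The constants depend only on $k$, so $\xi$ and $\gamma$ may vary arbitrarily with $M$. A separate bound with explicit constants applies when $k$ grows (Theorem~\ref{thm:many}). We do not determine the exact size of an optimal code for every finite choice of parameters.

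We use several classical ideas. The codes for long frames start from lattice tilings by zonotopes \cite{mcmullen} and from the root lattice $A_{k-1}$ \cite{cs}, and they are rounded to integer vectors with the help of Khinchine's flatness theorem \cite{kl}. The codes for many pulses are antichains, a device familiar from asymmetric error detection \cite{berger} and from Sperner capacities \cite{gkv}.

\section{Channel Model}

We use the model of \cite{soa}. Let $M\ge k\ge2$ be integers. An input is a vector of $k$ \emph{runs}, the numbers of bins between successive pulses, taken from
\[
\mathcal X=\Big\{\bx\in\{1,2,\ldots\}^k:\ \sum_{i=1}^k x_i\le M\Big\}.
\]
The receiver observes
\[
Y_i=TZ_ix_i,\qquad i=1,\ldots,k.
\]

\paragraph*{Clock drift} The factor $T$ is an arbitrary number in $[1,\gamma]$, where $1\le\gamma\le\infty$. Here and below, an infinite endpoint is excluded from an interval.

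\paragraph*{Timing jitter} The factors $Z_i$ are arbitrary numbers in $[1,\xi]$, where $1\le\xi<\infty$.

Two inputs are \emph{indistinguishable} if they have a possible output in common. A \emph{zero-error code} is a subset of $\mathcal X$ in which no two elements are indistinguishable. We write $A_{\xi,\gamma}$ for the largest size of such a code, so the capacity is $\log A_{\xi,\gamma}$ bits per frame, with $\log$ to base 2. The case $\xi=1$ is solved in \cite[Theorems~1 and~2]{soa}, and all our statements assume $\xi>1$.

Throughout, we put
\begin{gather*}
L=\ln M,\qquad h=\ln\xi,\qquad g=\ln\gamma,\qquad \tau=g+h/k,\\
\alpha=\min\{h,1\},\qquad \beta=\min\{g+h,1\},\qquad H=\ln(1/\alpha),\qquad G=\ln(\beta/\alpha).
\end{gather*}
Then $0\le G\le H$, and
\[
W=L-H+G/k,\qquad e^{kW}=M^k\alpha^{k-1}\beta .
\]
Unless stated otherwise, constants in $O(\cdot)$ and $\asymp$ depend only on $k$. The all-ones vector is $\one$, and $\ln\bx$ is taken entrywise.

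\section{Near-Optimal Codes}

We first describe indistinguishability geometrically, and then treat each range of parameters in turn. Define the symmetric convex set
\[
K=[-h,h]^k+[-g,g]\one .
\]

\begin{lemma}\label{lem:K}
Inputs $\bx,\bx'$ are indistinguishable if and only if $\ln\bx-\ln\bx'\in K$. Every $\bv\in K$ satisfies
\begin{equation}\label{eq:K}
|v_i|\le g+h\quad\text{and}\quad|v_i-v_j|\le2h\qquad\text{for all }i,j.
\end{equation}
\end{lemma}
\begin{proof}
The equation $TZ_ix_i=T'Z_i'x_i'$ says that $\ln x_i-\ln x_i'=\ln(Z_i'/Z_i)+\ln(T'/T)$. The first term ranges over $[-h,h]$ separately for each $i$. The second ranges over $[-g,g]$ and is common to all $i$. Both claims follow.
\end{proof}

In particular, a cube of side $h$ contains the logarithm of at most one word of a zero-error code. All cubes in this paper are axis-parallel.

\subsection{Short Frames ($W\le0$)}

In this range, jitter acts essentially as additional drift. The code is obtained by deleting words from an optimal jitter-free code for drift ratio $\gamma\xi$.

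\begin{theorem}\label{thm:short}
There is a constant $c_1\ge1$, depending only on $k$, such that for all $M$, $\xi$, and $\gamma$,
\[
(1-c_1e^{kW})A_{1,\gamma\xi}\le A_{\xi,\gamma}\le A_{1,\gamma\xi}.
\]
Moreover, if $W\le0$, then $\log A_{\xi,\gamma}=\log A_{1,\gamma\xi}-O(e^{kW})$.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:K}, proportional inputs $\bx=t\bx'$ are indistinguishable exactly when $|\ln t|\le g+h$. These are precisely the indistinguishable pairs of the jitter-free channel with drift ratio $\gamma\xi$, which gives the upper bound.

The number of inputs divisible by $d$ is $\binom{\lfloor M/d\rfloor}{k}\le d^{-k}\binom Mk$, and $\sum_{d\ge2}d^{-2}<2/3$. Inputs with greatest common divisor 1 are pairwise nonproportional, so
\begin{equation}\label{eq:prim}
A_{1,\gamma\xi}\ge\tfrac13\tbinom Mk\ge\tfrac13(M/k)^k .
\end{equation}

For the lower bound, take $c_1\ge4^k$, so that we may assume $e^{kW}<4^{-k}$. As $\beta\ge\alpha$, this forces $h=\alpha<1/(4M)$. We count the indistinguishable pairs $\bx,\bx'$ that are not proportional. At the cost of a factor $2k$, assume that $p=x_1$ is the largest of their $2k$ entries. Put $q=x_1'$ and $d=\gcd(p,q)$.

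The numbers $qx_i$ and $px_i'$ are at most $p^2$, and by \eqref{eq:K} their logarithms differ by at most $2h$. Hence
\[
|qx_i-px_i'|\le\Delta:=2hp^2,\qquad i=2,\ldots,k.
\]
These differences are multiples of $d$ and are not all zero, so $d\le\Delta<p$. Thus $q\ne p$, and $q\ge pe^{-(g+h)}$ gives $1\le p-q\le\beta p$. There are therefore at most $\beta M^2$ choices of $(p,q)$.

Given $(p,q)$, each difference $qx_i-px_i'$ has at most $2\Delta/d+1\le3\Delta/d$ possible values. Each value determines $x_i$ modulo $p/d$, which leaves at most $d$ choices of $(x_i,x_i')$. The number of pairs is thus at most
\[
2k\,\beta M^2(6hM^2)^{k-1}=2k\,6^{k-1}e^{kW}M^k .
\]
Take an optimal jitter-free code for drift ratio $\gamma\xi$ and delete one word from each such pair that it contains. What remains is a zero-error code, and \eqref{eq:prim} gives the lower bound.

We record a consequence that holds for all parameters:
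\begin{equation}\label{eq:crude}
\min\{M^k,\ \alpha^{1-k}\beta^{-1}\}=O(A_{\xi,\gamma}).
\end{equation}
Indeed, let $M'=\min\{M,\lfloor(2c_1\alpha^{k-1}\beta)^{-1/k}\rfloor\}$. If $M'\ge k$, the bound just proved, applied to a frame of size $M'$, gives $A_{\xi,\gamma}\ge\frac16(M'/k)^k$. Otherwise the left side of \eqref{eq:crude} is $O(1)$.

The last assertion of the theorem follows from the first when $c_1e^{kW}\le1/2$. For the remaining $W\le0$, it follows from \eqref{eq:crude} and $A_{1,\gamma\xi}\le M^k$.
\end{proof}

\subsection{Intermediate Frames ($0\le W=O(1+h)$)}

\begin{theorem}\label{thm:mid}
Let $B\ge1$. If $0\le W\le B(1+h)$, then
\[
\log A_{\xi,\gamma}=\log\frac1{\alpha^{k-1}\beta}+O(1),
\]
where the constant depends only on $k$ and $B$.
\end{theorem}
\begin{proof}
The lower bound is \eqref{eq:crude}. If $h<1$, then $W\le2B$ and $A_{\xi,\gamma}\le M^k=e^{kW}\alpha^{1-k}\beta^{-1}$. If $h\ge1$, then $\alpha=\beta=1$ and $L=W\le2Bh$. In that case $[0,L]^k$ is covered by $\lceil2B\rceil^k$ cubes of side $h$, so $A_{\xi,\gamma}\le\lceil2B\rceil^k$.
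\end{proof}

\subsection{Long Frames ($W\ge1+h$)}

Define the continuous nondecreasing function
\begin{equation}\label{eq:F}
F(w)=\begin{cases}
0,& w\le0,\\[2pt]
\dfrac{(kw)^{k-1}}{(k-1)!},&0\le w\le G/k,\\[8pt]
\displaystyle\sum_{j=0}^{k-1}\binom{k-1}{j}\frac{G^j}{j!}\Big(w-\frac Gk\Big)^{k-1-j},& w\ge G/k,
\end{cases}
\end{equation}
with $0^0=1$. For $0<\sigma\le\infty$ let
\[
\Psi(w,\sigma)=\sum_{j\ge0}F(w-j\sigma),
\]
where $\Psi(w,\infty)=F(w)$. Our main result is the following.

\begin{theorem}\label{thm:long}
Let $M\ge k\ge2$, $1<\xi<\infty$, and $1\le\gamma\le\infty$. If $W\ge1+h$, then
\[
\log A_{\xi,\gamma}=\log\Phi+O(\delta),
\]
where
\[
\Phi=\frac{\Psi(W,\tau)}{h^{k-1}},\qquad
\delta=\frac{h+\ln(2W)}{W}+\min\Big\{\frac gW,\frac hg\Big\}.
\]
The implied constant depends only on $k$, and $\delta=O(\sqrt{(1+h)/W})$.
\end{theorem}

The minimum in $\delta$ is read as zero when $g=0$ or $g=\infty$. It never exceeds $\sqrt{h/W}$, which gives the last claim. We draw two consequences before turning to the proof.

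\begin{corollary}\label{cor:fixed}
Fix $k\ge2$, $\xi>1$, and $\gamma$. As $M\to\infty$,
\[
A_{\xi,\gamma}\sim\frac{(\ln M)^k}{(\ln\xi)^{k-1}(\ln\xi+k\ln\gamma)}\quad\text{if }\gamma<\infty,
\qquad
A_{\xi,\infty}\sim\Big(\frac{\ln M}{\ln\xi}\Big)^{k-1}.
\]
For $k=2$ and $\gamma<\infty$, the code of \cite[Theorem~5]{soa} has at most $\big(\frac{2g+h}{2g+2h}+o(1)\big)A_{\xi,\gamma}$ words.
\end{corollary}
\begin{proof}
Here $W=L+O(1)$ and $F(w)\sim w^{k-1}$ as $w\to\infty$. Hence $\Psi(W,\tau)\sim L^k/(k\tau)$ for finite $\tau$, and $\Psi(W,\infty)\sim L^{k-1}$.

The code in \cite{soa} lies on rays whose values of $u=\ln(x_2/x_1)\in[-L,L]$ are more than $2h$ apart. Along one ray, $\ln\min\{x_1,x_2\}$ stays in $[0,L-|u|]$ and advances in steps larger than $g+h$. Summing over the rays gives at most $(1+o(1))L^2/(2h(g+h))$ words.
\end{proof}

Comparison with $\gamma=1$ shows that bounded drift costs $\log(1+k\ln\gamma/\ln\xi)$ bits in this limit. The next corollary locates the point at which jitter begins to matter.

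\begin{corollary}
Fix $k\ge2$ and $1<\gamma\le\infty$, and let $M\to\infty$ and $\xi\downarrow1$. If $M^{k/(k-1)}\ln\xi\to0$, then $A_{\xi,\gamma}\sim A_{1,\gamma\xi}\asymp M^k$. If $M^{k/(k-1)}\ln\xi\to\infty$, then $A_{\xi,\gamma}\sim\Phi=o(M^k)$.
\end{corollary}
\begin{proof}
Since $\beta$ and $\tau$ are bounded away from zero, the two hypotheses say that $W\to-\infty$ and $W\to\infty$, respectively. Apply Theorems~\ref{thm:short} and~\ref{thm:long}. In the second case, Lemma~\ref{lem:Psi} below bounds $\Phi/M^k$ by a constant times $W^ke^{-kW}$.
\end{proof}

The proof of Theorem~\ref{thm:long} rests on identifying the region in which integer vectors are plentiful enough to support a dense packing. Define
\[
D(\by)=\sum_{i=1}^k\max\{H-y_i,0\},\qquad
\Omega_w=\{\by\in\mathbb R^k:\ D(\by)\le G,\ \max_iy_i\le L-W+w\}.
\]
The function $D$ is convex and nonincreasing in each coordinate. We will show that a code has few words far outside $\Omega_W$, and that most points well inside $\Omega_W$ can be rounded to inputs.

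Let $\pi(\by)=(y_1-y_k,\ldots,y_{k-1}-y_k)$. The \emph{line over} $\bu\in\mathbb R^{k-1}$ is $\pi^{-1}(\bu)$. It has direction $\one$, and we measure length along it by the change in $y_k$. The \emph{shadow} of a set is its image under $\pi$, and \emph{area} means $(k-1)$-dimensional measure. The map $\by\mapsto(\pi(\by),y_k)$ preserves volume, and $\pi$ preserves area on each hyperplane $y_i=\text{const}$. For example, the shadow of a cube of side $s$ is tiled by the images of its $k$ upper faces, and so has area $ks^{k-1}$.

\begin{lemma}\label{lem:Omega}
The set $\Omega_w$ is empty for $w<0$. For $w\ge0$ it contains a cube of side $w$ and lies in a cube of side $kw$, and its shadow has area $kF(w)$. There is a function $\phi\ge0$ such that the line over $\bu$ meets $\Omega_w$ in a segment of length $w-\phi(\bu)$ if $\phi(\bu)\le w$, and misses it otherwise. Consequently,
\begin{equation}\label{eq:layers}
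\vol\Omega_w=k\int_0^wF(t)\,dt,\qquad
\int_{\phi\le w}\Big(1+\Big\lfloor\frac{w-\phi(\bu)}{\sigma}\Big\rfloor\Big)d\bu=k\Psi(w,\sigma).
\end{equation}
\end{lemma}
\begin{proof}
Put $b=w-G/k$, so that $L-W+w=H+b$. For $\by\in\Omega_w$, the numbers $H+b-y_i$ are nonnegative and have sum at most $kb+G=kw$. Conversely, $[H-G/k,H+b]^k\subseteq\Omega_w$. This proves the claims on emptiness and on cubes.

On each line, $D\le G$ defines a closed upward half-line that does not depend on $w$. The condition $\max_iy_i\le H+b$ defines a closed downward half-line whose endpoint moves at unit speed with $w$. This gives $\phi$.

The upper endpoints of the segments form the $k$ congruent faces $\Omega_w\cap\{y_i=H+b\}$, which overlap in area zero. It remains to show that each face has area $F(w)$. If $b<0$, then $D(\by)=\sum_l(H-y_l)$ whenever $\max_ly_l\le H+b$, so the face is a simplex of area $(kw)^{k-1}/(k-1)!$. If $b\ge0$, split the face according to which of the other $k-1$ coordinates are below $H$. When there are $j$ of them, they fill a simplex of measure $G^j/j!$, and each remaining coordinate ranges over $[H,H+b]$. This gives \eqref{eq:F}.

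Finally, \eqref{eq:layers} follows from Fubini's theorem, because $\{\phi\le t\}$ has area $kF(t)$ for every $t$.
\end{proof}

\begin{lemma}\label{lem:Psi}
For $w>0$ and $0<\sigma\le\infty$,
\[
F(w)\asymp w^{k-1},\qquad
\Psi(w,\sigma)\asymp w^{k-1}\Big(1+\frac w\sigma\Big),\qquad
0\le\Psi(w,\sigma)-\frac1\sigma\int_0^wF(t)\,dt\le F(w).
\]
Multiplying $w$ and $\sigma$ by factors in $[1-\eta,1+\eta]$, where $0\le\eta\le1/2$, multiplies $\Psi(w,\sigma)$ by $1+O(\eta)$.
\end{lemma}
\begin{proof}
The shadows of the two cubes in Lemma~\ref{lem:Omega} give $w^{k-1}\le F(w)\le(kw)^{k-1}$. The third estimate holds because $F$ is nondecreasing. Together with $\Psi\ge F$, these imply the second.

By \eqref{eq:F}, $F$ is Lipschitz on $(-\infty,2w]$ with constant $O(w^{k-2})$, since $G\le2kw$ whenever the last case of \eqref{eq:F} occurs there. A term of $\Psi$ that is nonzero before or after the change has $j\le3w/\sigma$, and its argument changes by at most $4\eta w$. The total change is therefore $O(\eta w^{k-1}(1+w/\sigma))$.
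\end{proof}

Until the proof of Theorem~\ref{thm:long}, assume that $W\ge B(1+h)$, where $B\ge2$ is a sufficiently large constant depending only on $k$. This makes $\delta$ as small as we need. Put
\[
\lambda=1+5/W,\qquad E=h^{1-k}W^{k-2}(1+1/\tau).
\]
Lemma~\ref{lem:Psi} gives $E=O(\Phi/W)=O(\delta\Phi)$.

Call the drift \emph{small} if $g\le\sqrt{hW}$, and \emph{large} otherwise. For small drift we have $\tau/W=O(\delta)$, and for large drift we have $h/g\le\delta$. Hence, whenever $w=W+O(h+\ln W)$, Lemmas~\ref{lem:Omega} and~\ref{lem:Psi} give
\begin{align}
\frac{\vol\Omega_w}{kh^{k-1}\tau}=(1+O(\delta))\Phi,\quad \frac{F(w)}{h^{k-1}}=O(\delta\Phi)&&&\text{for small drift,}\label{eq:small}\\
\frac{\Psi(w,\sigma)}{h^{k-1}}=(1+O(\delta))\Phi\quad\text{if }g\le\sigma\le\lambda(g+h)&&&\text{for large drift.}\label{eq:large}
\end{align}

\begin{lemma}[Converse]\label{lem:conv}
If $W\ge B(1+h)$, every zero-error code has at most $(1+O(\delta))\Phi$ words.
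\end{lemma}
\begin{proof}
Identify each codeword with its logarithm $\by\in[0,L]^k$, and put $r=2\ln W$. Call the word \emph{inner} if $D(\by+r\one)\le G$, and \emph{outer} otherwise.

\emph{Outer words.} These exist only if $H>0$, so here $h=\alpha=e^{-H}<1$. For an outer word, some term of $D(\by+r\one)$ is positive, and therefore $D(\by)>G+r$.

Cover $[0,L]^k$ by the boxes $\prod_i(c_i-1,c_i]$, where $\bc=L\one-\bmm$ and $\bmm\in\mathbb Z_{\ge0}^k$. The interval $(c_i-1,c_i]$ contains at most $e^{c_i}$ logarithms of positive integers. It can also be cut into at most $2e^H$ intervals of length at most $h$. Using the better of these partitions in each coordinate, we see that the box holds at most
\[
\prod_i2e^{\min\{c_i,H\}}=2^kh^{-k}e^{-D(\bc)}
\]
codewords.

A box that contains an outer word has $D(\bc)>G+r-k$. Moreover, $\sum_im_i\le kW+D(\bc)-G$. So for each integer $j\ge0$, at most $(kW+r+j+2)^k$ boxes have $D(\bc)-(G+r-k)\in(j,j+1]$. The number of outer words is thus at most
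\[
2^kh^{-k}e^{k-G-r}\sum_{j\ge0}e^{-j}(kW+r+j+2)^k=O\big(h^{1-k}\beta^{-1}W^{k-2}\big).
\]
This is $O(E)$, because $1/\beta\le1+1/\tau$.

\emph{Inner words.} Let $N$ be their number. Put $P=[0,h]^k+[0,g]\one$ and $w=W+r+h$. Since $P-P=K$, the sets $\by+r\one+P$ are pairwise disjoint. For an inner word we have $\by+r\one+[0,h]^k\subseteq\Omega_w$, so its set lies in $\Omega_w+[0,g]\one$.

Suppose that the drift is small. Adding $[0,g]\one$ to a convex body increases its volume by $g$ times the area of its shadow. Thus $\vol P=h^k+kgh^{k-1}=kh^{k-1}\tau$, and
\[
Nkh^{k-1}\tau\le\vol\Omega_w+gkF(w).
\]
As $g\le\tau$, \eqref{eq:small} gives $N\le(1+O(\delta))\Phi$.

Suppose instead that the drift is large. If the line over $\bu$ meets one of the $N$ sets, then $\phi(\bu)\le w$ and the intersection has length at least $g$. The line meets $\Omega_w+[0,g]\one$ in length $w-\phi(\bu)+g$, so it meets at most $1+\lfloor(w-\phi(\bu))/g\rfloor$ of the sets. This bound also holds for $g=\infty$, since two upward half-lines of one line cannot be disjoint. Each set has a shadow of area $kh^{k-1}$. Integrating over $\bu$ and using \eqref{eq:layers} gives $Nkh^{k-1}\le k\Psi(w,g)$. Now apply \eqref{eq:large}.
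\end{proof}

For achievability we use the flatness theorem \cite{kl} in the following form. There is a constant $\omega\ge1$, depending only on $k$, such that every convex body $J\subset\mathbb R^k$ disjoint from $\mathbb Z^k$ admits a nonzero $\bn\in\mathbb Z^k$ with
\[
\max_{\bx\in J}\bn\cdot\bx-\min_{\bx\in J}\bn\cdot\bx\le\omega .
\]

Call $\by\in\mathbb R^k$ \emph{roundable} if some vector $\bx$ of positive integers satisfies
\begin{equation}\label{eq:round}
\ln\bx-\by\in W^{-1}\big([-\alpha,\alpha]^k+[-\beta,\beta]\one\big).
\end{equation}
The set on the right lies in $(2/W)K$ and in $[-1,1]^k$. The extra freedom along $\one$ is what allows the code to use runs much shorter than $1/h$. From now on, let
\[
r=1+\ln(2\omega W^2),\qquad w=W-r-1-\ln k,\qquad S=\Omega_w+r\one .
\]

\begin{lemma}[Rounding]\label{lem:round}
If $W\ge B(1+h)$, the points of $S$ that are not roundable form a set of volume $O(W^{k-2})$.
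\end{lemma}
\begin{proof}
By Lemma~\ref{lem:Omega}, $S$ meets $O(W^k)$ cubes $\bmm+[0,1]^k$ with $\bmm\in\mathbb Z^k$. We fix one of them and show that its nonroundable points have volume $O(W^{-2})$. Put $Q=2\omega W/\alpha$. Since the cube meets $S$, we have $D(\bmm-(r-1)\one)\le G$, that is,
\begin{equation}\label{eq:prod}
\prod_i\max\{1,QWe^{-m_i}\}\le e^G .
\end{equation}

For $\by$ in the cube, let $z_i=e^{y_i}$ and consider the convex body
\[
J=\Big\{\big(z_i(1+s+t_i)\big)_{i=1}^k:\ |s|\le\frac{\beta}{4W},\ |t_i|\le\frac{\alpha}{4W}\Big\}.
\]
Every $\bx\in J$ is positive and satisfies \eqref{eq:round}. To see this, write $\ln x_i-y_i=\ln(1+s)+\ln(1+t_i/(1+s))$ and use $|\ln(1+t)|\le2|t|$ for $|t|\le1/2$. So if $\by$ is not roundable, then $J$ contains no integer point.

The width of $J$ in direction $\bn$ is $\big(\beta|\bn\cdot\bz|+\alpha\sum_i|n_i|z_i\big)/(2W)$. The flatness theorem therefore yields a nonzero $\bn\in\mathbb Z^k$ with
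\begin{equation}\label{eq:dual}
\|\bn\|:=\max_i|n_i|e^{m_i}\le Q,\qquad|\bn\cdot\bz|\le Qe^{-G}.
\end{equation}
By \eqref{eq:prod}, $z_i\ge e^{m_i}\ge QWe^{-G}>Qe^{-G}$ for every $i$. Hence $\bn$ has at least two nonzero entries.

We count the integer vectors with at least two nonzero entries and $\|\bn\|\le q$, where $q\le Q$. If there are any, then $e^{m_i}\le q$ for at least two indices $i$. By \eqref{eq:prod}, their number is then at most
\[
3^k\prod_i\max\{1,qe^{-m_i}\}\le3^k\Big(\frac q{QW}\Big)^2e^G .
\]

Now fix $\bn$, and let $i$ attain the maximum in $\|\bn\|$. On the cube, $\bn\cdot\bz$ is monotone in $y_i$, with derivative at least $\|\bn\|$ in absolute value. The second condition in \eqref{eq:dual} thus holds on a set of volume at most $2Qe^{-G}/\|\bn\|$. Summing over the ranges $q/2<\|\bn\|\le q$, where $q=2^{-j}Q$ and $j\ge0$, bounds the nonroundable volume by
\[
\sum_{q}3^k\Big(\frac q{QW}\Big)^2e^G\cdot\frac{4Qe^{-G}}q=\frac{8\cdot3^k}{W^2}.\qedhere
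\]
\end{proof}

\begin{lemma}[Achievability]\label{lem:ach}
If $W\ge B(1+h)$, there is a zero-error code with at least $(1-O(\delta))\Phi$ words.
\end{lemma}
\begin{proof}
Call a subset of $S$ \emph{separated} if the difference $\bv$ of any two of its points satisfies $|v_i-v_j|\ge2\lambda h$ for some $i,j$, or $|v_i|\ge\lambda(g+h)$ for some $i$. By \eqref{eq:K}, such a difference lies outside $(1+4/W)K$.

Given a separated set, discard its nonroundable points and replace each other point by a vector $\bx$ as in \eqref{eq:round}. Points of $S$ have coordinates at most $L-1-\ln k$, so $x_i\le M/k$ and $\bx\in\mathcal X$. Each point moves by an element of $(2/W)K$. As $K$ is convex and symmetric, the new differences lie outside $K$. The rounded vectors are therefore distinct and form a zero-error code.

It remains to find a separated set with enough roundable points. We choose one at random.

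\emph{Small drift.} Consider the lattice
\[
\Lambda=\Big\{\lambda\Big(h\bn+g\Big(\sum_in_i\Big)\one\Big):\ \bn\in\mathbb Z^k\Big\},
\]
whose determinant is $\lambda^kh^{k-1}(h+kg)=\lambda^kkh^{k-1}\tau$. Let $\bv\in\Lambda$ correspond to $\bn\ne\mathbf 0$. If $|n_i-n_j|\ge2$ for some $i,j$, then $|v_i-v_j|\ge2\lambda h$. Otherwise no two entries of $\bn$ have opposite signs, and $|v_i|\ge\lambda(g+h)$ wherever $n_i\ne0$. So every translate of $\Lambda$ meets $S$ in a separated set.

For a uniformly random translate, Lemma~\ref{lem:round} and \eqref{eq:small} show that the expected number of roundable points in $S$ is at least
\[
\frac{\vol\Omega_w-O(W^{k-2})}{\lambda^kkh^{k-1}\tau}\ge(1-O(\delta))\Phi-O(E).
\]

\emph{Large drift.} Consider the lattice
\[
\Gamma=\Big\{\pi(\lambda h\bn):\ \bn\in\mathbb Z^k,\ \sum_in_i=0\Big\}\subset\mathbb R^{k-1}.
\]
In the coordinates $n_1,\ldots,n_{k-1}$, its generator matrix is $\lambda h(I+\one\one^{\mathsf T})$, so its determinant is $k(\lambda h)^{k-1}$. Put $\sigma=\lambda(g+h)$ and proceed as follows:
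\begin{enumerate}
\item Choose a uniformly random translate of $\Gamma$ and, independently, a uniform $\theta\in[0,1]$.
\item For each $\bu$ in the translate with $\phi(\bu)\le w$, take the segment in which the line over $\bu$ meets $S$.
\item Select the points of that segment at distances $\theta,\theta+\sigma,\theta+2\sigma,\ldots$ from its upper endpoint. If $\sigma=\infty$, use only the distance $\theta$.
\end{enumerate}
Two selected points on one line differ by at least $\sigma$ in every coordinate. Two on different lines differ by $\lambda h\bn+t\one$, where $\bn\ne\mathbf 0$ has zero sum and hence has two entries that differ by at least 2. So the selected set is separated.

A chosen line with $\phi(\bu)\le w-1$ carries at least $1+\lfloor(w-1-\phi(\bu))/\sigma\rfloor$ points. By \eqref{eq:layers} and \eqref{eq:large}, the expected number of selected points is at least
\[
\frac{\Psi(w-1,\sigma)}{(\lambda h)^{k-1}}\ge(1-O(\delta))\Phi .
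\]
Each real number lies in at most $1+1/\sigma$ of the intervals $[j\sigma,j\sigma+1]$. So the expected number of selected points in a set of volume $V$ is at most $(1+1/\sigma)V/(kh^{k-1})$. Since $\sigma\ge\tau$, Lemma~\ref{lem:round} shows that on average only $O(E)$ of them are not roundable.

In both cases some outcome is at least as good as the expectation, and $E=O(\delta\Phi)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:long}]
Fix $B$ so large that the relative errors in Lemmas~\ref{lem:conv} and~\ref{lem:ach} are at most $1/2$. These lemmas then prove the theorem for $W\ge B(1+h)$.

If $1+h\le W\le B(1+h)$, then $W/h\asymp1/\alpha$ and $1+W/\tau\asymp1+1/(g+h)\asymp1/\beta$. Lemma~\ref{lem:Psi} and Theorem~\ref{thm:mid} give $\Phi\asymp\alpha^{1-k}\beta^{-1}\asymp A_{\xi,\gamma}$. This suffices, because $\delta\ge(\ln2)/B$ in this range.
\end{proof}

\subsection{Many Pulses ($k$ Unbounded)}

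The constants above depend on $k$. We now give a bound that stays useful as $k$ grows. Let $l_0=1$ and $l_{j+1}=\lfloor\xi l_j\rfloor+1$, and call these numbers \emph{letters}. By \cite[Theorem~3]{soa}, which builds on \cite{yeung}, the set $\mathcal C$ of inputs whose runs are all letters is an optimal code for $\gamma=1$. Thus $A_{\xi,1}=|\mathcal C|$.

\begin{theorem}\label{thm:many}
Let $\mu=M/k$. For all $M\ge k\ge2$, $\xi>1$, and $1\le\gamma\le\infty$,
\[
1\le\frac{A_{\xi,1}}{A_{\xi,\gamma}}\le\min\big\{kA_{\xi,1}^{1/k},\ 16\mu\log(8\mu)\big\}.
\]
\end{theorem}

So when the pulses occupy a fixed fraction of the bins, drift costs a bounded number of bits over the whole frame, however long the frame is.

\begin{proof}
The first inequality is immediate. If $\bx,\bx'\in\mathcal C$ are incomparable in the coordinatewise order, then $x_i/x_i'>\xi$ and $x_j'/x_j>\xi$ for some $i,j$. By \eqref{eq:K}, they are distinguishable for every $\gamma$. It is therefore enough to find large antichains in $\mathcal C$. Note that the gaps $l_{j+1}-l_j=\lfloor(\xi-1)l_j\rfloor+1$ are nondecreasing, and that the smallest is $d=\lfloor\xi\rfloor$.

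\emph{First bound.} Give the word $(l_{n_1},\ldots,l_{n_k})$ the rank $\sum_in_i$, and let $R$ be the largest rank in $\mathcal C$. Words of equal rank form an antichain, so $A_{\xi,\gamma}\ge|\mathcal C|/(R+1)$. Since $l_j$ is increasing and convex in $j$, Jensen's inequality gives $kl_{\lfloor R/k\rfloor}\le M$. Hence
\[
|\mathcal C|\ge(1+\lfloor R/k\rfloor)^k\ge\big((R+1)/k\big)^k,
\]
that is, $R+1\le k|\mathcal C|^{1/k}$.

\emph{Second bound.} Let $m=l_p$, and let $\bar l$ be the mean of $l_0,\ldots,l_p$. We claim that
\begin{equation}\label{eq:mean}
m\le\bar l\log(4m).
\end{equation}
We have $p\log\xi\le\log m$. If $\xi\ge2$, then $m\le(p+1)\bar l\le(1+\log m)\bar l$. If $\xi<2$, summing the gaps gives $m\le(p+1)+(\xi-1)p\bar l$. The claim then follows from $p+1\le2\bar l$ and $\xi-1\le\log\xi$.

Choose $\bx$ uniformly from $\mathcal C$. Let $t=M-\sum_{i\ge2}x_i$, and let $m$ be the largest letter not exceeding $t$, so that $t\le\xi m$. Given $x_2,\ldots,x_k$, the run $x_1$ is uniform on the letters up to $m$. By \eqref{eq:mean} and symmetry,
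\[
\mathbb E\Big[\frac m{\log(4m)}\Big]\le\mathbb E[x_1]\le\mu .
\]
So at least half of the words have $m/\log(4m)\le2\mu$. The function $m/\log(4m)$ is increasing for $m\ge1$, and it exceeds $2\mu$ at $m=4\mu\log(8\mu)$ because $8\mu>2\log(8\mu)$. These words therefore have $m\le4\mu\log(8\mu)$.

Label each of them by $\lfloor(M-\sum_ix_i)/d\rfloor$. The label is a nonnegative integer smaller than $t/d\le\xi m/d<2m$, so at most $8\mu\log(8\mu)$ labels occur. Distinct comparable words have sums that differ by at least $d$, so words with equal labels form an antichain. One of these antichains has at least $|\mathcal C|/(16\mu\log(8\mu))$ words.
\end{proof}

\section{Numerical Results}

We have not optimized the constant in Theorem~\ref{thm:long}, so the theorem makes no numerical claim at a particular frame size. The formula can nevertheless be compared with the exact capacities reported in \cite[Fig.~5]{soa} for $k=2$, $M=65$, and $\gamma=\infty$. For the values of $\xi$ below, $\Phi=\min\{\ln M,\ln(M^2h)\}/h$, and the two differ by at most about $0.2$ bits.

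\begin{center}
\begin{tabular}{l|ccccc}
$\xi$&1.005&1.01&1.02&1.05&1.1\\\hline
$\log A_{\xi,\infty}$, from \cite{soa}&9.07&8.44&7.52&6.36&5.43\\
$\log\Phi$&9.26&8.55&7.72&6.42&5.45
\end{tabular}
\end{center}

Placing codewords in layers, as in the construction for large drift, also helps at this frame size. Take $k=2$, $M=65$, $\xi=1.1$, and $\gamma=7/4$, and use the words $(a,s-a)$ with
\begin{itemize}
\item $s\in\{2,4,8,17\}$ and $1\le a<s$;
\item $s=33$ and $a\in\{1,\ldots,7\}\cup\{9,11,\ldots,25\}\cup\{27,\ldots,32\}$;
\item $s=65$ and $a\in\{1,\ldots,6\}\cup\{8,10,12,14,17,20,23,26,30,34,38,41,44,47,50,53,55,57\}\cup\{59,\ldots,64\}$.
\end{itemize}
Different values of $s$ differ by a factor above $\gamma\xi=1.925$. For fixed $s$, successive ratios $a/(s-a)$ differ by a factor above $\xi^2=1.21$. By \eqref{eq:K}, these 79 words form a zero-error code. Its rate is $6.30$ bits per frame, while the lower bound plotted in \cite[Fig.~5]{soa} is $5.98$.

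\section{Conclusion}

For each fixed $k\ge2$, we determined the zero-error capacity under simultaneous jitter and drift to within a bounded number of bits, uniformly in the other parameters. The error vanishes as $W\to-\infty$ and as $W/(1+\ln\xi)\to\infty$. In the first limit an expurgated jitter-free code is asymptotically optimal, and in the second a rounded lattice or layered packing is. When $M/k$ is bounded, antichains come within a bounded number of bits of capacity for all $k$.

Three questions remain open: the exact optimum at general finite parameters, the leading constant inside the transition window, and the leading constant when $k$ grows with $M$.

\end{document}
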